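# Maximal Generalization Capability by Completing One Square

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In supervised learning, an unknown function is estimated from its noisy values at finitely many points. The accuracy of the estimate, or *generalization capability*, depends both on the learning rule and on the points. Choosing the points is called *active learning* or *experimental design*.

Ogawa and Sugiyama [4, Theorem 12], following their work on trigonometric models [6, 7], showed that the generalization error under white noise reaches an explicit lower bound exactly when the sampling operator is a multiple of an isometry. Goyal, Kovačević, and Kelner [1] obtained the corresponding result for frames. In this paper, we give a simpler proof of this theorem.

The established proofs have two stages. The first finds the best learning operator for a fixed sampling operator $A$ and evaluates its error as $\sigma^2\mathrm{tr}((A^*A)^{-1})$. This is a form of the Gauss–Markov theorem. The second bounds that trace, using the eigenvalues of $A^*A$ [1] or its square root and the Schwarz inequality [4]. We replace both stages by one expansion of $\|X-cA^*\|_2^2$, where $X$ is an *arbitrary* left inverse of $A$ and $c$ is a constant.

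The closest earlier ideas come from Hotelling's weighing problem [2]. For a square matrix $A$, it is known that the Schwarz inequality for the pair $A^{-1},A^*$ gives the optimality of Hadamard matrices; see [8, Section 1]. Applying that inequality to the unbiasedness condition of an arbitrary linear estimator is, to our recollection, due to Moriguti [3]. Zhang [8, Lemma 2.1] bounds the trace of an inverse by completing a square, which handles the second stage. We claim none of these devices as new. Our observation is that a square completed in the learning operator itself makes the first stage unnecessary and gives the equality condition at once.

The main theorem is Theorem 5, and its proof uses only the formulation in Section 2. Section 3 is independent of it. That section proves the closed forms of [4] for general noise, so that the main theorem can also be read with the formula for the error used there.

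## 2 Formulation of the problem

Let $H$ be an $N$-dimensional Hilbert space of complex functions on a set $D$, with reproducing kernel $K$. Sample points $\boldsymbol{x}_1,\dots,\boldsymbol{x}_M$ in $D$ define the *sampling operator*

$$A:H\to\mathbb{C}^M,\qquad Af=(f(\boldsymbol{x}_1),\dots,f(\boldsymbol{x}_M)).$$

Put $\psi_m=K(\cdot,\boldsymbol{x}_m)$, and let $\{\boldsymbol{e}_m\}$ be the standard basis of $\mathbb{C}^M$. The reproducing property $f(\boldsymbol{x}_m)=\langle f,\psi_m\rangle$ gives

$$A^*\boldsymbol{e}_m=\psi_m,\qquad \|\psi_m\|^2=K(\boldsymbol{x}_m,\boldsymbol{x}_m). \tag{1}$$

We observe $\boldsymbol{y}=Af+\boldsymbol{\epsilon}$, where the noise has the second moment matrix $Q=\mathrm{E}(\boldsymbol{\epsilon}\boldsymbol{\epsilon}^*)$. Its mean need not be zero. A linear operator $X:\mathbb{C}^M\to H$ produces the estimate $\hat f=X\boldsymbol{y}$. We call $X$ *admissible* if

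$$XA=I, \tag{2}$$

where $I$ is the identity on $H$. We write $I_M$ for the identity on $\mathbb{C}^M$, and $\mathcal R$ and $\mathcal N$ for range and null space. An admissible $X$ exists exactly when $A$ is injective, that is, when $\mathcal R(A^*)=H$.

For admissible $X$ we have $\hat f-f=X\boldsymbol{\epsilon}$, so the *generalization error* is

$$J_G[X]=\mathrm{E}\|\hat f-f\|^2=\mathrm{tr}(XQX^*). \tag{3}$$

**Definition 1 (Optimal learning operator)** *Given $A$, let $J_0$ be the infimum of $J_G[X]$ over admissible $X$. An admissible $X$ with $J_G[X]=J_0$ is called* optimal.

Operators from $\mathbb{C}^M$ to $H$ carry the Schmidt inner product and norm

$$\langle S,T\rangle=\mathrm{tr}(ST^*),\qquad \|T\|_2^2=\langle T,T\rangle=\sum_{m=1}^M\|T\boldsymbol{e}_m\|^2.$$

## 3 Optimal learning operator

In this section, we prove Theorems 3 and 10 of [4]. The method is classical: it combines Rao's replacement of $Q$ by $AA^*+Q$ [5] with the usual Gauss–Markov decomposition. A reader interested only in the main theorem may go to Section 4. The facts used about semidefinite operators and the Moore–Penrose inverse $W^\dagger$ are collected in the Appendix.

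**Theorem 2 (Optimal learning operator)** *Let $\mathcal R(A^*)=H$, and put $U=AA^*+Q$ and $V=A^*U^\dagger A$. Then $V$ is invertible, and the optimal learning operators are exactly*

$$X_0=V^{-1}A^*U^\dagger+Y(I_M-UU^\dagger), \tag{4}$$

*where $Y:\mathbb{C}^M\to H$ is arbitrary. Their error is*

$$J_0=\mathrm{tr}(V^{-1})-N. \tag{5}$$

One lemma suffices for the proof.

**Lemma 3** *Let $A$ be injective, and let $W\ge0$ satisfy $\mathcal R(A)\subseteq\mathcal R(W)$. Then $S=A^*W^\dagger A$ is invertible. The minimum of $\mathrm{tr}(XWX^*)$ over admissible $X$ is $\mathrm{tr}(S^{-1})$, and the minimizers are exactly $S^{-1}A^*W^\dagger+Y(I_M-WW^\dagger)$ with $Y$ arbitrary.*

**Proof.** Put $B=W^\dagger A$, so that $A=WB$ and $S=B^*WB$. If $Sf=0$, then $\langle WBf,Bf\rangle=0$. Hence $Af=WBf=0$ and $f=0$. Thus $S$ is self-adjoint and invertible.

The operator $G=S^{-1}B^*=S^{-1}A^*W^\dagger$ satisfies $GA=I$ and $WG^*=AS^{-1}$. Therefore $XWG^*=S^{-1}$ for every admissible $X$, including $X=G$. This gives

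$$(X-G)W(X-G)^*=XWX^*-S^{-1}.$$

The left-hand side has nonnegative trace, which vanishes exactly when $(X-G)W=0$. That is the case exactly when $X-G=Y(I_M-WW^\dagger)$ for some $Y$. Every $X$ of this form is admissible, since $(X-G)A=(X-G)WB=0$. (Q.E.D.)

**(Proof of Theorem 2)** Since $\langle U\boldsymbol{v},\boldsymbol{v}\rangle\ge\|A^*\boldsymbol{v}\|^2$, we have $U\ge0$ and $\mathcal N(U)\subseteq\mathcal N(A^*)$. Passing to orthogonal complements gives $\mathcal R(A)\subseteq\mathcal R(U)$. By Eqs.(2) and (3), every admissible $X$ satisfies $\mathrm{tr}(XUX^*)=N+J_G[X]$. Now apply Lemma 3 with $W=U$. (Q.E.D.)

Taking $W=Q$ instead gives the following.

**Corollary 4** *If $\mathcal R(A^*)=H$ and $\mathcal R(A)\subseteq\mathcal R(Q)$, then $J_0=\mathrm{tr}((A^*Q^\dagger A)^{-1})$, and the optimal learning operators are exactly $(A^*Q^\dagger A)^{-1}A^*Q^\dagger+Y(I_M-QQ^\dagger)$ with $Y$ arbitrary.*

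## 4 Optimal sampling operator

In this section, we prove the main theorem. Nothing from Section 3 is used.

### 4.1 Necessary and sufficient condition

**Theorem 5 (Optimal sampling operator)** [4, Theorem 12] *Suppose that*

(i) *$K(\boldsymbol{x},\boldsymbol{x})=\kappa>0$ for all $\boldsymbol{x}\in D$,*

(ii) *$\mathcal R(A^*)=H$,*

(iii) *$Q=\sigma^2I_M$ with $\sigma>0$.*

*Then*

$$J_0\ \ge\ J^*:=\frac{\sigma^2N^2}{\kappa M}, \tag{6}$$

*and equality holds if and only if*

$$A^*A=\frac{\kappa M}{N}I. \tag{7}$$

*When equality holds, $\frac{N}{\kappa M}A^*$ is the only optimal learning operator.*

**Proof.** Put $c=N/(\kappa M)$. For any admissible $X$, Eqs.(3), (2), and (1) give, respectively,

$$\sigma^2\|X\|_2^2=J_G[X],\qquad \langle X,A^*\rangle=\mathrm{tr}(XA)=N,\qquad \|A^*\|_2^2=\kappa M.$$

Hence

$$\sigma^2\|X-cA^*\|_2^2=J_G[X]-2\sigma^2cN+\sigma^2c^2\kappa M=J_G[X]-J^*. \tag{8}$$

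So $J_0-J^*$ is $\sigma^2$ times the squared distance from $cA^*$ to the set $\{X:XA=I\}$, which is closed and, by (ii), nonempty. This proves Eq.(6). The distance is zero exactly when $cA^*$ belongs to the set, which is Eq.(7). In that case $cA^*$ is itself the only nearest point. (Q.E.D.)

### 4.2 Mechanism of the simplification

Write $\hat f=\sum_m y_mu_m$ with $u_m=X\boldsymbol{e}_m$. Then Eq.(8) reads

$$J_G[X]=J^*+\sigma^2\sum_{m=1}^M\|u_m-c\psi_m\|^2.$$

Every admissible rule, at every choice of sample points, incurs the error $J^*$. The excess measures its deviation from the kernel sum $\hat f=c\sum_m y_m\psi_m$, and Eq.(7) says that this kernel sum is admissible.

The Gauss–Markov argument expands the error about the best admissible operator $(A^*A)^{-1}A^*$. That operator must first be constructed and shown to be best. The remainder $\sigma^2\mathrm{tr}((A^*A)^{-1})$ still depends on the sample points, so it needs a second inequality with its own equality case.

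Eq.(8) expands the error about $cA^*$, which need not be admissible. The remainder is then the same constant for all sample points, and nothing is left to optimize. For this reason the proof needs no inverse, pseudoinverse, operator square root, or eigenvalue. Its only inequality is that a squared distance is nonnegative.

## 5 Optimal design of sample points

### 5.1 Attainability of the bound

In [4], the theorem is phrased as a criterion for $J_0$ to be "minimized". What is proved there is the bound (6) with the equality condition (7), as stated above. Whenever some design satisfies Eq.(7), Theorem 5 shows that the minimum of $J_0$ is $J^*$ and that the minimizers are exactly the solutions of Eq.(7).

This is always so if $A$ may range over all injective operators with $\|A^*\boldsymbol{e}_m\|^2=\kappa$, to which the proof applies unchanged. Indeed, in an orthonormal basis of $H$, the $M\times N$ matrix with entries $\sqrt{\kappa/N}\exp(2\pi imn/M)$ satisfies Eq.(7), because $N\le M$.

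For operators coming from points of a prescribed domain, the existence of a solution cannot be omitted. Let $D=[0,\pi/2]$, let $H$ have the orthonormal basis $\{1,e^{ix}\}$, and let $M=2$. Then $\kappa=N=2$ and $J^*=\sigma^2$. For $x_1\ne x_2$, the only admissible operator is $A^{-1}$, and

$$J_0=\sigma^2\|A^{-1}\|_2^2=\frac{4\sigma^2}{|e^{ix_1}-e^{ix_2}|^2}.$$

The minimum is $2\sigma^2$, attained at the endpoints of $D$, although no design satisfies Eq.(7). For a general domain, "minimized" must therefore be understood as "equal to $J^*$".

### 5.2 Trigonometric polynomial space

Let $D=[-\pi,\pi]$, and let $H$ have the orthonormal basis $\{e^{inx}:|n|\le N_1\}$. Then $\kappa=N=2N_1+1$.

**Corollary 6** *For this space, under (ii) and (iii), $J_0$ equals its lower bound $\sigma^2N/M$ if and only if*

$$\sum_{m=1}^M e^{ikx_m}=0\quad:1\le k\le N-1. \tag{9}$$

**Proof.** The $(n,n')$ entry of $A^*A$ is $\sum_m e^{i(n'-n)x_m}$. Hence Eq.(9) is equivalent to $A^*A=MI$, which is Eq.(7). (Q.E.D.)

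By the geometric series, Eq.(9) holds for any grid of $P\ge N$ points with spacing $2\pi/P$. It therefore holds for any union of such grids, counted with multiplicity. These include the designs of [4, Theorems 19 and 20], and the bound is attained for every $M\ge N$.

## 6 Conclusion

We showed that the excess of the generalization error over $J^*$ is a multiple of the squared distance between the learning operator and $\frac{N}{\kappa M}A^*$. This one identity gives the lower bound, the condition on the sample points for attaining it, and the learning operator that attains it. The learning problem for a general sampling operator does not have to be solved first.

## Appendix: Mathematical preliminaries

The following facts are needed only in Section 3. Let $W\ge0$ be an operator on $\mathbb{C}^M$, and let $Z:\mathbb{C}^M\to H$.

Since $\langle W\boldsymbol{v},\boldsymbol{v}\rangle=\|W^{1/2}\boldsymbol{v}\|^2$, this quantity vanishes exactly when $W\boldsymbol{v}=0$. For an orthonormal basis $\{\varphi_n\}$ of $H$,

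$$\mathrm{tr}(ZWZ^*)=\sum_{n=1}^N\langle WZ^*\varphi_n,Z^*\varphi_n\rangle\ge0.$$

Equality therefore holds exactly when $WZ^*=0$, that is, when $ZW=0$.

The Moore–Penrose inverse $W^\dagger$ inverts $W$ on $\mathcal R(W)$ and vanishes on $\mathcal N(W)$. It is self-adjoint, and $WW^\dagger$ is the orthogonal projection onto $\mathcal R(W)$. Consequently, every $Z=Y(I_M-WW^\dagger)$ satisfies $ZW=0$. Conversely, if $ZW=0$, then $Z$ has this form with $Y=Z$.
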